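# Estimating Design-Based Variance at the Minimax Rate with Low Order Interactions under Unit Randomized Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of an estimator in a randomized experiment depends on potential outcomes that are never observed together, so design-based confidence intervals usually rely on conservative bounds. Under network interference, these can be too large by orders of magnitude. We show that the variance itself can often be estimated consistently.

We consider the SNIPE estimator of the total treatment effect, under a Bernoulli design with probabilities bounded away from 0 and 1, interactions of fixed order $\beta$, and bounded effects. On any network with $n$ units and maximum degree $d$, our variance estimator has bias $O(d/n)$. If the variance is at least of order $\theta d^\beta/n$, with $1\le\theta\le d$, its relative error is $O\big(1/(\theta d^{\beta-1})+d/\sqrt{\theta n}\big)$. For a common treatment probability below $1/2$, we prove that this rate, capped at one, is minimax optimal. In particular, under this variance condition, Wald intervals are asymptotically exact whenever $\beta\ge2$, $d\to\infty$ and $d=o(\sqrt n)$.

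Up to a logarithmic factor, the upper bounds need only a bounded influence condition, which allows interference of unknown range and unbounded order. In that generality the intervals cover the mean of the point estimator. We also obtain a test of the interaction order from a single experiment.

## 1 Introduction

A platform that tests a new feature, or a health agency that tests a vaccine, wants to know what would happen if everyone were treated. When individuals affect one another, this *total treatment effect* (TTE) differs from the contrast between treated and untreated individuals. Cortez, Eichhorn and Yu [7] showed that it can still be estimated without bias from an ordinary Bernoulli experiment, provided that each outcome is a polynomial of degree at most $\beta$ in the treatments of the unit's neighbors. Their estimator is called SNIPE.

A decision also requires an error bar. In the simulations of [7], the proposed variance estimate exceeds the empirical variance by factors between about 40 and 1,900, and a tighter estimator is left as an open problem. Later work gives less conservative estimators [23, 25]. Conservativeness is generally accepted because of an obstacle found by Neyman [21]: the variance involves products of potential outcomes under different assignments, which no experiment reveals.

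We show that this obstacle becomes negligible as the network becomes denser. The unidentified part of the variance of SNIPE has order at most $d/n$, for every fixed $\beta$. The variance itself typically has order $d^\beta/n$ or more. It remains to estimate the identified part accurately from one assignment, although each outcome may be dependent on $d^2$ others. We do this by regrouping the estimator by *sets of treatments*. Table 1 places the result in the literature.

| Outcome model | Variance estimator | Guarantee |
|---|---|---|
| Known exposure mapping | Estimable upper bounds [2, 11], jackknife [23] | Conservative |
| $\beta$-order interactions | Estimable upper bounds [7, 25] | Conservative |
| Linear in a known scalar exposure | Pairwise weights [12] | Unbiased and consistent, under conditions on the design |
| **$\beta$-order interactions, or bounded influence** | **Overlap estimator (this paper)** | **Relative error (6); minimax optimal for $\beta$-order models** |

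*Table 1: Design-based variance estimation under interference. The last row assumes a Bernoulli design and the variance condition (5). Optimality is proved for a common treatment probability below $1/2$.*

Our contributions are as follows. Throughout, $\beta$ and the lower bound $p$ on the assignment probabilities are fixed.

1. We propose the *overlap estimator* of the variance, which has a closed form and no tuning parameter. We bound its bias and variance on every network (Theorem 1). The bounds hold for all linear estimators with bounded, degree $\beta$ weight coefficients, and for all outcomes of bounded influence.

2. For SNIPE in the $\beta$-order model with a common $p<1/2$, we find the minimax relative error of variance estimation at every variance level from $d^\beta/n$ to $d^{\beta+1}/n$ (Theorem 2). In this range, this determines exactly when uniformly consistent variance estimation is possible.

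3. We bound the coverage error of the resulting intervals (Theorem 3). For $\beta\ge2$ and variance at least of order $d^\beta/n$, intervals for the TTE are asymptotically exact when $d\to\infty$ and $d=o(\sqrt n)$. By comparison, the intervals of [7] are conservative and are justified for bounded or polylogarithmic $d$.

4. We give a test of whether a chosen order is too small (Theorem 4), which was also requested in [7]. Under the same variance condition and $d=o(\sqrt n)$, its size is asymptotically exact, even if $d$ stays bounded. Its power is directed at departures that bias the point estimate.

## 2 Related Literature

One line of work follows Neyman and replaces unobservable terms by estimable upper bounds. Aronow, Green and Lee [1] give sharp bounds without interference. Aronow and Samii [2] treat general exposure mappings, and Harshaw, Middleton and Sävje [11] optimize over such bounds. For SNIPE and its covariate-adjusted versions, Wang and Li [25] give an asymptotically conservative estimator on sparse networks. Loomba and Eckles [19] meet the same obstacle in off-policy estimation. A second line uses network HAC estimators [10, 17], and Park and Wager [23] develop a jackknife that is conservative for any point estimator.

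Nonconservative estimators are known in more restrictive models. The closest precedent is due to Harshaw et al. [12], who obtain an unbiased and consistent variance estimator when each outcome is linear in one known exposure. Harshaw, Sävje and Wang [13] give a general positivity condition for unbiased variance estimation. In the model of [7], every neighbor has its own unknown effect, and Theorem 2 shows that unbiased variance estimation is impossible on every regular network.

The case of first-order weights has been studied for indirect effects [16]. Li and Wager [18] derive the limiting variance under a random graph and anonymous interference. Its leading term is driven by outcome levels, an instance of the phenomenon that we use. Lu, Li and Liu [20] give conservative variance estimators for additive interference on dense fixed networks; see also [26]. To our knowledge, no earlier work gives a consistent estimator of the variance of SNIPE under heterogeneous effects of general order, or a minimax rate for this problem.

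Normal approximations under interference usually rest on Stein's method [6, 7]. The one we need follows the idea of second-order Poincaré inequalities [5]. On specification testing, Gao et al. [9] prove impossibility results for exposure mapping models, and Tiwari and Basu [24] propose randomization tests, including tests of $\beta$. Our test compares two estimators, in the manner of Hausman [14].

## 3 Model

### 3.1 Causal Network

The population is $[n]$. The analyst has a directed graph on $[n]$ with self-loops. We write $\mathcal N_i$ for the in-neighborhood of $i$, write $d_{\rm in}$ and $d_{\rm out}$ for the maximum in-degree and out-degree, and set $d=\max(d_{\rm in},d_{\rm out})$.

### 3.2 Potential Outcomes Model

Each unit has a fixed potential outcome function $Y_i:\{0,1\}^n\to\mathbb R$. Our main model is that of [7].

**Assumption 1 (Low order interactions).** For every $i$,
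$$Y_i(\mathbf z)=\sum_{S\subseteq\mathcal N_i,\ |S|\le\beta}c_{i,S}\prod_{j\in S}z_j,\qquad \sum_S|c_{i,S}|\le Y_{\max}.$$

Our upper bounds need less. Let $\partial_jf=f|_{z_j=1}-f|_{z_j=0}$ and $\partial_A=\prod_{j\in A}\partial_j$. Define
$$m_{i,A}=\max_{\mathbf z}|\partial_AY_i(\mathbf z)|,$$
so that $m_{i,\emptyset}=\max|Y_i|$. We abbreviate $m_{i,\{j\}}$ to $m_{i,j}$.

**Assumption 2 (Bounded influence).** For all $i$ and $j$,
$$\sum_{|A|\le2\beta}m_{i,A}\le M,\qquad \sum_{i'}\ \sum_{A\ni j,\ |A|\le2\beta}m_{i',A}\le d_{\rm out}M .$$

The first inequality bounds the influence that an outcome receives, and the second bounds the influence that a treatment exerts. The sets $A$ range over subsets of $[n]$, so interference need not follow the analyst's graph. If each $Y_i$ depends only on the treatments in $\mathcal N_i$, the second inequality follows from the first. In particular, Assumption 1 implies Assumption 2 with $M=2^\beta Y_{\max}$.

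The following models satisfy Assumption 2 but generally violate Assumption 1.

**Example 1 (Smooth link).** Let $Y_i=\phi_i(\sum_{j\in\mathcal N_i}c_{ij}z_j)$, where $\sum_j|c_{ij}|\le1$ and the derivatives of $\phi_i$ of orders $0,\dots,2\beta$ are bounded by $L$. Then $m_{i,A}\le L\prod_{j\in A}|c_{ij}|$, and we may take $M=eL$.

**Example 2 (Market-wide effects).** With $\phi_i$ as above, let $Y_i=\phi_i(n^{-1}\sum_jz_j)$. Then $m_{i,A}\le Ln^{-|A|}$, and again $M=eL$ suffices.

**Example 3 (Peer effects in equilibrium).** On an undirected graph with row-normalized adjacency matrix $W$, let $Y_i=a_i+c_iz_i+\rho\sum_jW_{ij}Y_j$, with $|a_i|,|c_i|\le1$ and $|\rho|<1$. Every power of $W$ has row sums 1 and, by reversibility, column sums at most $d$. Hence $M=3/(1-|\rho|)$ suffices.

### 3.3 Causal Estimand and Randomized Design

The treatments are independent, with $z_j\sim\text{Bernoulli}(p_j)$ and $p_j\in[p,1-p]$. Let
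$$\psi_S=\prod_{j\in S}\frac{z_j-p_j}{p_j(1-p_j)}.$$
We study point estimators of the form
$$\hat\tau=\frac1n\sum_iY_iw_i,\qquad w_i=\sum_{S\subseteq\mathcal N_i,\ 1\le|S|\le\beta}\gamma_{i,S}\,\psi_S,\qquad|\gamma_{i,S}|\le1. \tag{1}$$
The coefficients $\gamma_{i,S}$ are fixed, and we set them to zero for all other $S$. We write $\tau=\mathbb E\hat\tau$ and $\nu^2=\operatorname{Var}\hat\tau$.

SNIPE$(\beta)$ is the choice $\gamma_{i,S}=g(S):=\prod_{j\in S}(1-p_j)-\prod_{j\in S}(-p_j)$. It is shown in [7] that $|g(S)|\le1$ and that, under Assumption 1,
$$\tau=\mathrm{TTE}:=\frac1n\sum_i\big(Y_i(\mathbf 1)-Y_i(\mathbf 0)\big).$$
Other choices of $\gamma$ give the direct and indirect effect estimators of [16].

Throughout, $C$ denotes a constant that depends only on $\beta$ and $p$, and $\|\cdot\|_q$ is the $L^q$ norm under the design.

## 4 Estimator

### 4.1 Intuition in the Linear Setting ($\beta=1$)

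Exchanging the order of summation gives
$$n\hat\tau=\sum_jX_j,\qquad X_j=\psi_{\{j\}}\sum_i\gamma_{i,\{j\}}Y_i.$$
Each $X_j$ is an independent centered treatment times a sum of outcomes. If the outcomes did not respond to treatment, the $X_j$ would be independent with mean zero, and $n^{-2}\sum_jX_j^2$ would be unbiased for $\nu^2$. Any bias must therefore come from treatment effects, whose total size is bounded however many neighbors a unit has.

For example, take disjoint cliques of size $d$, a common probability $p$, and $Y_i=\mu+c(\bar z_{\mathcal N_i}-p)$, where $\bar z_{\mathcal N_i}$ is the treated fraction of the clique. With $v=p(1-p)$, the binomial moments give, for SNIPE(1),
$$\nu^2=\frac dn\Big[\frac{\mu^2d}{v}+\frac{2\mu c(1-2p)}v+2c^2+\frac{c^2(1-6v)}{dv}\Big],\qquad \frac1{n^2}\sum_j\mathbb EX_j^2=\nu^2-\frac{(d-2)c^2}{n}.$$
For $d=1$ the bias is Neyman's term $c^2/n$. For $d=10$, $p=0.2$, $\mu=1.2$ and $c=1$, it is $-0.8\%$ of the variance.

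### 4.2 The Overlap Estimator in the General Setting

For general $\beta$, write
$$n\hat\tau=\sum_SX_S,\qquad X_S=\psi_S\sum_i\gamma_{i,S}Y_i .$$
The *overlap estimator* keeps the products of those terms that share a treatment:
$$\widehat V=\frac1{n^2}\sum_{S\cap S'\ne\emptyset}X_SX_{S'}. \tag{2}$$
Let $T_R=\sum_{S\supseteq R}X_S$. By inclusion–exclusion,
$$\widehat V=\frac1{n^2}\sum_{1\le|R|\le\beta}(-1)^{|R|+1}\,T_R^2 . \tag{3}$$
Thus $\widehat V$ can be computed in $O(nd_{\rm in}^\beta)$ arithmetic operations. It requires no knowledge of $M$, and it uses the network only through the weights.

### 4.3 Connection to Other Variance Estimators

For $\beta=1$, (2) is a sum of squares of the kind used in [20]. For $\beta=2$ it resembles the cluster-robust estimator for dyadic data [3], and (3) is the inclusion–exclusion formula of multiway clustering [4]. Those methods assume that terms with disjoint indices are uncorrelated, and they center each term. Here terms with disjoint indices are correlated through the outcomes, and their means are unknown. Theorem 1 shows that the two errors are small in total.

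## 5 Properties of the Estimator under Bernoulli Design

Let $\Lambda=1$ if every $Y_i$ is a polynomial of degree at most $\beta$, as under Assumption 1. Otherwise let $\Lambda=(1+\log n)^\beta$. Define
$$b=\frac{M^2d_{\rm out}}n,\qquad s^2=\Lambda\,\frac{M^2d_{\rm out}^2\,d_{\rm in}^\beta}{n^2}\,\big(\nu^2+b\,d_{\rm in}^{\beta-1}\big). \tag{4}$$

**Theorem 1.** *Under Assumption 2, for every network and every estimator of the form (1),*
$$|\mathbb E\widehat V-\nu^2|\le9\beta4^\beta\,b,\qquad \operatorname{Var}\widehat V\le Cs^2 .$$
*If every $Y_i$ has degree at most $\beta_0$ and $\gamma_{i,S}=0$ whenever $|S|\le\beta_0$, then $\mathbb E\widehat V=\nu^2$.*

The proof is in Appendix B. The bias bound involves neither $p$ nor $d_{\rm in}$.

To interpret the theorem, suppose that for a constant $c>0$ and some $\theta\ge1$,
$$\nu^2\ge c\,\theta\,M^2d^\beta/n. \tag{5}$$
The root mean square of $\widehat V/\nu^2-1$ is at most $C\varepsilon$, where
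$$\varepsilon:=\frac{b+s}{\nu^2}=O\Big(\frac1{\theta d^{\beta-1}}+d\sqrt{\frac{\Lambda}{\theta n}}\Big). \tag{6}$$
The implied constant depends only on $c$. The two terms bound $b/\nu^2$ and $s/\nu^2$ respectively.

With $\theta=1$, condition (5) extends the usual nondegeneracy assumption, that $n\nu^2$ is bounded below, to growing degree. Idiosyncratic variation in the baselines is enough to produce it.

**Proposition 1.** *Take any outcome functions and add $\eta\xi_i$ to $Y_i$, where the $\xi_i$ are independent uniform signs. With probability at least $1-16\,d_{\rm out}\max_i\|w_i\|_2^2/\sum_i\|w_i\|_2^2$ over the signs, the design-based variance satisfies*
$$\nu^2\ge\frac{\eta^2}{2n^2}\sum_i\|w_i\|_2^2 .$$

For SNIPE with a common $p<1/2$, we have $\|w_i\|_2^2\asymp|\mathcal N_i|^\beta$ whenever $|\mathcal N_i|\ge\beta$. Suppose that a fixed fraction of the units have in-degree at least $\beta$ and of order $d$, and that $\eta\asymp M$. Then (5) holds with $\theta=1$ for all but an $O(d/n)$ fraction of sign patterns.

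### 5.1 Minimax Lower Bound

Both terms in (6) are necessary. In the next theorem, $\widetilde V$ ranges over all functions of the network, the assignment and the observed outcomes.

**Theorem 2 (Minimax rate).** *Let $\nu^2$ be the variance of SNIPE$(\beta)$ under a common treatment probability $p<1/2$.*

*(a) There is $c_0=c_0(\beta,p)>0$ with the following property. Let $d\ge\beta+1$, $n\ge2d$ and $1\le\theta\le d$. Let $\mathcal F$ consist of all networks of maximum degree at most $d$, paired with outcomes that satisfy Assumption 1 with $Y_{\max}=1$ and have $\nu^2\ge c_0\theta d^\beta/n$. Then, up to constants depending only on $\beta$ and $p$,*
$$\inf_{\widetilde V}\ \sup_{\mathcal F}\ \Big\|\frac{\widetilde V}{\nu^2}-1\Big\|_2\ \asymp\ \min\Big\{1,\ \frac1{\theta d^{\beta-1}}+\frac d{\sqrt{\theta n}}\Big\}.$$

*(b) On every network whose in-degrees and out-degrees all equal $d$, every $\widetilde V$ has absolute bias at least $d/(18n)$ for some outcomes that satisfy Assumption 1 with $Y_{\max}=1$.*

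Hence the relative error can vanish uniformly over $\mathcal F$ if and only if
$$\theta d^{\beta-1}\to\infty\qquad\text{and}\qquad d^2=o(\theta n).$$
The overlap estimator achieves this whenever it is possible, without knowing $\theta$. Part (b) shows that its worst-case bias has the best possible order on each regular network.

The proof is in Appendix C. The first term of the rate is Neyman's obstacle, amplified by treatments that affect $d$ units. The second has a different cause: a single untreated unit can hide the contribution of a whole clique to the variance.

**Remark 1.** Bounded outcomes and neighborhood interference alone do not suffice. Take disjoint cliques, let $w$ be the SNIPE weight of a clique, and give each clique an independent uniform sign $\xi$. The outcomes $Y_i=\xi$ and $Y_i=\xi\operatorname{sign}(w)$, with $\operatorname{sign}(0)=1$, produce the same law for the data. Their variances are in the ratio $1-\|w\|_1^2/\|w\|_2^2$. This is bounded away from 1 for all $d$, because $\|w\|_1\ge\|w\|_2^3/\|w\|_4^2\ge\|w\|_2/C$ by Hölder's inequality and (A4) below.

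### 5.2 Confidence Intervals

Let $\zeta_\alpha=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function, and let $\widehat V_+=\max(\widehat V,0)$.

**Theorem 3.** *Under Assumption 2, if $\nu>0$, then for every $\alpha\in(0,1)$,*
$$\Big|\Pr\Big(|\hat\tau-\tau|\le\zeta_\alpha\widehat V_+^{1/2}\Big)-(1-\alpha)\Big|\le C\varepsilon^{2/5}.$$
*If $\widehat V$ is replaced by $\widehat V+9\beta4^\beta b$, the coverage is at least $1-\alpha-C(s/\nu^2)^{2/5}$.*

The proof is in Appendix D. Combining Theorems 1 and 3 with (6) gives the following.

**Corollary 1.** *Consider SNIPE$(\beta)$ with $\beta\ge2$, along a sequence of populations that satisfy Assumption 1 and $\nu^2\ge cY_{\max}^2d^\beta/n>0$ for a fixed $c$. If $d\to\infty$ and $d=o(\sqrt n)$, then $\widehat V/\nu^2\to1$ in $L^2$, and $\hat\tau\pm\zeta_\alpha\widehat V_+^{1/2}$ covers the TTE with probability tending to $1-\alpha$.*

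Under this variance condition, $\nu/Y_{\max}\to0$ already forces $d^\beta=o(n)$. So the requirement $d=o(\sqrt n)$ is automatic whenever SNIPE is consistent in mean square on the scale of $Y_{\max}$.

For $\beta=1$, exactness requires $\theta\to\infty$. This holds, for instance, on $d$-regular graphs with $d\to\infty$ when the expected average outcome $\mu$ satisfies $|\mu|\asymp M$. Indeed, $|\psi_{\{j\}}|\ge1$ and the Cauchy–Schwarz inequality give $\mathbb E\widehat V\ge\mu^2d^2/n$, so Theorem 1 allows $\theta\asymp d$.

**Remark 2 (Regression adjustment).** Replace $\mathbf Y$ by the residuals $(I-P)\mathbf Y$, where $P$ is a fixed matrix with entries bounded by $h/n$ for a constant $h$. Examples are centering, and least squares on a fixed number of bounded, well-conditioned covariates. The residuals depend on all treatments, but they satisfy Assumption 2 with $(1+h)M$ in place of $M$. By (A1) below, the mean of the estimator moves by at most $hMd_{\rm out}/n$. This is at most $h\varepsilon\nu$, where $\varepsilon$ and $\nu$ now refer to the adjusted estimator. So the adjusted interval is also asymptotically exact for $\tau$ when $\varepsilon\to0$.

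### 5.3 Testing the Order of Interactions

Fix $\beta_0<\beta$, and let $\hat\tau$ be SNIPE$(\beta)$ minus SNIPE$(\beta_0)$. This has the form (1), with $\gamma_{i,S}=g(S)\,\mathbb I(|S|>\beta_0)$. Let $\tau$, $\nu^2$, $s$ and $\widehat V$ refer to this difference. Under Assumption 1, $-\tau$ is the bias of SNIPE$(\beta_0)$. The test rejects the order $\beta_0$ when $|\hat\tau|>\zeta_\alpha\widehat V_+^{1/2}$.

**Theorem 4.** *Suppose that Assumption 2 holds and $\nu>0$.*

*(a) If every $Y_i$ has degree at most $\beta_0$, the rejection probability is within $C(s/\nu^2)^{2/5}$ of $\alpha$. Under (5), this error vanishes whenever $d=o(\sqrt n)$.*

*(b) If $\tau\ne0$, the probability of not rejecting is at most $C(1+\zeta_\alpha^2)(\nu^2+b\,d_{\rm in}^{\beta-1})/\tau^2$.*

Under (5), the test therefore detects any bias that is large compared with $\nu$. It is not an omnibus test, since we claim no power when $\tau=0$.

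## 6 Conclusions and Future Work

Under low order interactions, a denser network makes SNIPE noisier, but almost all of the added noise can be measured. For variances between the orders $d^\beta/n$ and $d^{\beta+1}/n$, the overlap estimator measures it at the minimax rate whenever consistent estimation is possible. Several questions remain.

**Finite samples.** We have not optimized the constants or run simulations. The bias of $\widehat V$ can be negative, so its behavior at small degree deserves numerical study. The sharp dependence on $p$ as $p\to0$ is also open.

**Small variances and misspecification.** Theorem 1 holds at every variance level, but we do not know the minimax rate below $d^\beta/n$. We also do not know whether the factor $\Lambda$ is needed. Outside Assumption 1, our intervals cover $\mathbb E\hat\tau$, which may differ from the TTE.

**Other designs.** The pseudoinverse estimator of [8] extends SNIPE to dependent assignments. Our proofs use independence, and it would be useful to know which dependent designs admit an analogue of (2).

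## Appendix A: Preliminaries

In the appendices we write $k=d_{\rm out}$, $T=n\hat\tau$ and $\sigma^2=n^2\nu^2$. A nonempty set is contained in at most $k$ neighborhoods. The functions $\psi_S$ are orthogonal and satisfy $|\psi_S|\le p^{-|S|}$, so $\|w_i\|_2^2\le Cd_{\rm in}^\beta$.

We use the following standard facts. If $\phi$ does not depend on $\mathbf z_U$, then
$$\mathbb E[\phi\,\psi_Uf]=\mathbb E[\phi\,\partial_Uf]. \tag{A1}$$
The product rule takes two forms:
$$\partial_U(fh)=\sum_{A\cup B=U}\big(\partial_Af\,\partial_Bh\big)\big|_{\mathbf z_U=0},\qquad \partial_l(fh)=f|_{z_l=1}\,\partial_lh+\partial_lf\;h|_{z_l=0}. \tag{A2}$$
Here $A$ and $B$ may overlap. Each of these identities is checked for one coordinate and then iterated.

The Doob decomposition of $f$ is $f-\mathbb Ef=\sum_j(z_j-p_j)\,\mathbb E[\partial_jf\mid z_1,\dots,z_{j-1}]$. It gives the Efron–Stein bound
$$|\operatorname{Cov}(f,h)|\le\tfrac14\sum_j\|\partial_jf\|_2\|\partial_jh\|_2. \tag{A3}$$

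If $f$ has degree at most $K$ and $q\ge2$, then
$$\|f\|_q\le(q/p)^{K/2}\|f\|_2,\qquad \sum_l\|\partial_lf\|_2^2\le\frac K{p(1-p)}\|f\|_2^2. \tag{A4}$$
The first inequality is hypercontractivity [22, Theorem 10.21]. The second follows by expanding $f$ in the basis $\psi_S$.

Finally, for $r\ge2$, fixing one coordinate increases an $L^r$ norm by a factor of at most $p^{-1/2}$.

## Appendix B: Proofs of Theorem 1 and Proposition 1

### Bias

By (2), $n^2\widehat V=T^2-\sum_{S\cap S'=\emptyset}X_SX_{S'}$. Therefore
$$n^2(\mathbb E\widehat V-\nu^2)=(\mathbb ET)^2-\sum_{S\cap S'=\emptyset}\mathbb E[X_SX_{S'}]. \tag{B1}$$

Suppose first that the outcomes have degree at most $\beta_0$ and that the weights vanish for $|S|\le\beta_0$. Then $\mathbb ET=0$ by (A1). For disjoint $S,S'$ with nonzero weights, $|S\cup S'|>2\beta_0\ge\deg(Y_iY_{i'})$, so $\mathbb E[X_SX_{S'}]=0$. This proves the last claim of the theorem.

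In general, (A1) shows that the right side of (B1) is at most $E_1+E_2+E_3$ in absolute value, where
$$E_1=\sum_{S\cap S'\neq\emptyset}m_{i,S}\,m_{i',S'},\qquad E_2=\sum_{S\cap S'=\emptyset}\big|\operatorname{Cov}(\partial_SY_i,\partial_{S'}Y_{i'})\big|,$$
$$E_3=\sum_{S\cap S'=\emptyset}\big\|\partial_{S\cup S'}(Y_iY_{i'})-\partial_SY_i\,\partial_{S'}Y_{i'}\big\|_\infty .$$
Each sum runs over $i$, $i'$ and nonempty sets $S\subseteq\mathcal N_i$, $S'\subseteq\mathcal N_{i'}$ of size at most $\beta$.

A set of size at most $2\beta$ meets at most $2\beta k$ neighborhoods. Hence
$$J:=\sum_{i,i'}\ \sum_{|A|,|B|\le2\beta}m_{i,A}\,m_{i',B}\,\mathbb I(A\cap\mathcal N_{i'}\ne\emptyset)\le2\beta knM^2 .$$

*The term $E_1$.* If $S$ meets $S'$, it meets $\mathcal N_{i'}$. So $E_1\le J$.

*The term $E_2$.* Let $t_j=\sum_i\sum_{A\ni j,\,|A|\le\beta+1}m_{i,A}$. By (A3), $E_2\le\frac14\sum_jt_j^2$. Assumption 2 gives $t_j\le kM$ and $\sum_jt_j\le(\beta+1)nM$. So $E_2\le\beta knM^2/2$.

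*The term $E_3$.* Fix disjoint $S,S'$ and put $U=S\cup S'$. In the first formula of (A2), the term $(A,B)=(S,S')$ is $\partial_SY_i\,\partial_{S'}Y_{i'}$ evaluated at $\mathbf z_U=0$. Setting $\mathbf z_U=0$ changes this product by at most
$$\sum_{j\in S'}m_{i,S\cup\{j\}}\,m_{i',S'}+\sum_{j\in S}m_{i,S}\,m_{i',S'\cup\{j\}} .$$
These summands correspond to distinct pairs $(A,B)\ne(S,S')$ with $A\cup B=U$. Therefore
$$\big\|\partial_U(Y_iY_{i'})-\partial_SY_i\,\partial_{S'}Y_{i'}\big\|_\infty\le2\sum_{A\cup B=U,\ (A,B)\ne(S,S')}m_{i,A}\,m_{i',B}.$$
In every pair on the right, either $A$ meets $S'\subseteq\mathcal N_{i'}$ or $B$ meets $S\subseteq\mathcal N_i$. A given $(A,B)$ arises from at most $4^\beta$ pairs $(S,S')$. So $E_3\le2\cdot4^\beta\cdot2J$.

Adding the three bounds gives $(\tfrac52+8\cdot4^\beta)\beta knM^2\le9\beta4^\beta knM^2$, which is the stated bias bound.

### Variance Bound

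The sum (3) has alternating signs. We first show that removing the signs does not make its mean much larger.

**Lemma 1.** $\sum_{R\neq\emptyset}\|T_R\|_2^2\le C\big(\sigma^2+nkM^2d_{\rm in}^{\beta-1}\big)$.

*Proof.* Let
$$\Delta=\sum_S\mathbb EX_S^2,\qquad \Gamma=\sum_{S\ne S',\ S\cap S'\ne\emptyset}|\mathbb E[X_SX_{S'}]|.$$
Since $\sum_{R\ne\emptyset}T_R^2=\sum_{S,S'}(2^{|S\cap S'|}-1)X_SX_{S'}$, the left side of the lemma is at most $2^\beta(\Delta+\Gamma)$. By (2) and the bias bound,
$$\Delta\le n^2\mathbb E\widehat V+\Gamma\le\sigma^2+CnkM^2+\Gamma.$$

It remains to bound $\Gamma$. For a pair in that sum, let $R=S\cap S'$ and $U=S\triangle S'$. Because $S\ne S'$, we have $1\le|R|\le\beta-1$. By (A1) and (A2),
$$|\mathbb E[\psi_S\psi_{S'}Y_iY_{i'}]|=|\mathbb E[\psi_R^2\,\partial_U(Y_iY_{i'})]|\le p^{-2\beta}\sum_{A\cup B=U}m_{i,A}\,m_{i',B}.$$
Each $(R,U)$ arises from at most $4^\beta$ pairs $(S,S')$. So for fixed $(i,i',R)$, these terms add up to at most $CM^2$. There are at most $\beta nkd_{\rm in}^{\beta-1}$ such triples with $R\subseteq\mathcal N_i\cap\mathcal N_{i'}$. Hence $\Gamma\le CnkM^2d_{\rm in}^{\beta-1}$. ∎

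The next lemma bounds the fluctuations of a sum of squares in terms of its own size.

**Lemma 2.** *Let $(U_a)$ be a finite family of functions of $\mathbf z$, and let $|e_a|\le1$. Let $q\ge4$ and $1/q+1/r=1/2$. If $H$ is the matrix with entries $H_{la}=\|\partial_lU_a\|_q$, then*
$$\operatorname{Var}\Big(\sum_ae_aU_a^2\Big)\le\frac1p\,\|H\|_{\rm op}^2\sum_a\|U_a\|_r^2 .$$

*Proof.* We have $\partial_l(U_a^2)=\partial_lU_a\,(U_a|_{z_l=1}+U_a|_{z_l=0})$. Hölder's inequality gives
$$\Big\|\partial_l\sum_ae_aU_a^2\Big\|_2\le2p^{-1/2}\sum_aH_{la}\|U_a\|_r .$$
Square, sum over $l$, and apply (A3). ∎

We apply Lemma 2 to two families. The first is $(T_R)_{1\le|R|\le\beta}$. The second, used in Appendix D, is
$$Z_j=\mathbb E[\partial_jT\mid z_1,\dots,z_{j-1}],\qquad j\in[n].$$
Take $q=4$ if every $Y_i$ has degree at most $\beta$, and $q=4+\log n$ otherwise. In both cases $q^\beta\le C\Lambda$.

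**Lemma 3.** *For each of the two families,*
$$\sum_a\|U_a\|_r^2\le C\Big(\sum_a\|U_a\|_2^2+M^2\Big),\qquad \|H\|_{\rm op}\le C\sqrt\Lambda\,kMd_{\rm in}^{\beta/2}.$$
*Moreover, $\|Z_j\|_q\le C\sqrt\Lambda\,kMd_{\rm in}^{\beta/2}$ for every $j$.*

*Proof.* **The $L^r$ norms.** In the polynomial case, $r=4$ and $U_a$ has degree at most $2\beta$, so (A4) applies. In the other case, put $\delta=Mn^{-\beta}$ and note that $\|U_a\|_\infty\le CMn^{\beta+1}$. Then
$$\|U_a\|_r\le\|U_a\|_2^{1-2/q}\|U_a\|_\infty^{2/q}\le(\|U_a\|_2+\delta)\big(Cn^{2\beta+1}\big)^{2/q}\le C(\|U_a\|_2+\delta).$$
There are at most $\beta n^\beta$ indices $a$, so the first claim follows.

**An auxiliary bound.** Let $|\cdot|$ denote the Euclidean norm of a vector. For $x\in\mathbb R^n$, set
$$\rho_i(x)=M|x_{\mathcal N_i}|+\sum_lm_{i,l}|x_l|.$$
By Cauchy–Schwarz and both parts of Assumption 2,
$$\sum_i\rho_i(x)^2\le2kM^2|x|^2+2M\sum_{i,l}m_{i,l}\,x_l^2\le4kM^2|x|^2. \tag{B2}$$

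**The family $(T_R)$.** Write $T_R=\sum_iY_iw_{i,R}$, where $w_{i,R}=\sum_{S\supseteq R}\gamma_{i,S}\psi_S$. By (A2) and (A4),
$$H_{lR}\le C\sqrt\Lambda\sum_i\big(M\|\partial_lw_{i,R}\|_2+m_{i,l}\|w_{i,R}\|_2\big).$$
Orthogonality gives $\sum_R\|w_{i,R}\|_2^2\le2^\beta\|w_i\|_2^2\le Cd_{\rm in}^\beta$. By (A4), also $\sum_{l,R}\|\partial_lw_{i,R}\|_2^2\le Cd_{\rm in}^\beta$. The function $w_{i,R}$ vanishes unless $R\subseteq\mathcal N_i$, and $\partial_lw_{i,R}$ vanishes unless in addition $l\in\mathcal N_i$.

For a vector $y=(y_R)$, let $y^{(i)}$ be its restriction to the sets $R\subseteq\mathcal N_i$. Then $\sum_i|y^{(i)}|^2\le k|y|^2$. Applying Cauchy–Schwarz for each $i$, and then over $i$ with (B2), we get
$$|x^\top Hy|\le C\sqrt\Lambda\,d_{\rm in}^{\beta/2}\sum_i\rho_i(x)\,|y^{(i)}|\le C\sqrt\Lambda\,kMd_{\rm in}^{\beta/2}\,|x||y| .$$

**The family $(Z_j)$.** If $l\ge j$, then $H_{lj}=0$. If $l<j$, Jensen's inequality gives $H_{lj}\le\|\partial_l\partial_jT\|_q$. Using the second formula of (A2) twice, and then (A4),
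$$H_{lj}\le C\sqrt\Lambda\sum_i\Big(M\|\partial_l\partial_jw_i\|_2+m_{i,l}\|\partial_jw_i\|_2+m_{i,j}\|\partial_lw_i\|_2+m_{i,\{l,j\}}\|w_i\|_2\Big).$$
By (A4), both $\sum_j\|\partial_jw_i\|_2^2$ and $\sum_{l\ne j}\|\partial_l\partial_jw_i\|_2^2$ are at most $Cd_{\rm in}^\beta$, and only indices in $\mathcal N_i$ contribute. So the first three terms contribute to $|x^\top Hy|$ at most
$$C\sqrt\Lambda\,d_{\rm in}^{\beta/2}\sum_i\big(\rho_i(x)|y_{\mathcal N_i}|+\rho_i(y)|x_{\mathcal N_i}|\big)\le C\sqrt\Lambda\,kMd_{\rm in}^{\beta/2}\,|x||y|.$$
For the fourth term, consider the symmetric nonnegative matrix with zero diagonal and off-diagonal entries $\sum_im_{i,\{l,j\}}$. Its row sums are at most $kM$, so its operator norm is at most $kM$. This gives the same bound.

Finally,
$$\|Z_j\|_q\le\|\partial_jT\|_q\le C\sqrt\Lambda\sum_i\big(M\|\partial_jw_i\|_2+m_{i,j}\|w_i\|_2\big)\le C\sqrt\Lambda\,kMd_{\rm in}^{\beta/2}.\qquad∎$$

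Now apply Lemma 2 to (3), with $e_R=(-1)^{|R|+1}$. Lemmas 1 and 3 give
$$\operatorname{Var}(n^2\widehat V)\le C\Lambda k^2M^2d_{\rm in}^\beta\big(\sigma^2+nkM^2d_{\rm in}^{\beta-1}\big)=Cn^4s^2 .$$
This completes the proof of Theorem 1. ∎

### Proof of Proposition 1

Let $G$ be the Gram matrix $G_{ii'}=\mathbb E[w_iw_{i'}]$, and let $\lambda$ be its largest eigenvalue. Each $\psi_S$ appears in at most $k$ weights, so $\|\sum_ix_iw_i\|_2^2\le k\sum_ix_i^2\|w_i\|_2^2$. Hence $\lambda\le k\max_i\|w_i\|_2^2$.

Let $F$ be $T-\mathbb ET$ for the unperturbed outcomes. After the perturbation, $\sigma^2=\|F+\eta\sum_i\xi_iw_i\|_2^2$. Its mean over the signs is $\mu=\|F\|_2^2+\eta^2\operatorname{tr}G$. Its variance over the signs is
$$4\eta^2\sum_i(\mathbb E[Fw_i])^2+2\eta^4\sum_{i\ne i'}G_{ii'}^2\le4\eta^2\lambda\|F\|_2^2+2\eta^4\lambda\operatorname{tr}G\le4\eta^2\lambda\mu .$$
By Chebyshev's inequality, $\sigma^2<\mu/2$ has probability at most $16\eta^2\lambda/\mu\le16\lambda/\operatorname{tr}G$. ∎

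## Appendix C: Proof of Theorem 2

The upper bound in (a) follows from Theorem 1 with $M=2^\beta$ and $\Lambda=1$, together with the fact that $\widetilde V=0$ has relative error 1. We turn to the lower bounds.

**Setup.** All units in a clique of size $d$ have the same SNIPE weight $w$. Let $h$ be one member of the clique. There are positive constants $\kappa_1,\kappa_2$, depending only on $\beta$ and $p$, such that
$$\kappa_1d^\beta\le\operatorname{Var}(z_hw)\le\|w\|_2^2\le\kappa_2d^\beta .$$
For the first inequality, note that $\operatorname{Var}(z_hw)\ge p\operatorname{Var}(w|_{z_h=1})$. In $w|_{z_h=1}$, each of the $\binom{d-1}\beta$ functions $\psi_S$ with $|S|=\beta$ and $h\notin S$ has coefficient $(1-p)^\beta-(-p)^\beta$. This is positive because $p<1/2$.

Set
$$c_0=\kappa_1/4,\qquad V_0=c_0\theta nd^\beta,\qquad L=\lfloor n/(2d)\rfloor\ge n/(4d).$$
Form $2L$ disjoint groups of $d$ units, with no edges between groups. The remaining units have only self-loops. Any outcome not specified below is zero.

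Make the first $L$ groups cliques, with a constant outcome $\eta_0$. They contribute $\eta_0^2Ld^2\|w\|_2^2$ to $\sigma^2$. Since $\theta\le d$, we can choose $\eta_0\le1$ so that this equals $V_0$.

We use the other $L$ groups in two ways. In both, they contribute at most $V_0$. All the resulting instances therefore lie in $\mathcal F$ and satisfy
$$|\widetilde V/\nu^2-1|\ge|n^2\widetilde V-\sigma^2|/(2V_0). \tag{C1}$$

**The term $d/\sqrt{\theta n}$.** Make the other groups cliques as well. Let
$$x=\frac{\theta n}{2d^2},\qquad K=\max(1,\lfloor x\rfloor)\le L,\qquad \eta^2=\min(1,2c_0/\kappa_2)\min(1,x).$$
Note that $V_0=2c_0xd^{\beta+2}$. In each of $K$ of these cliques, pick a member $h$ and give every unit of the clique the outcome $\eta\xi_hz_h$. Draw the $\xi_h$ independently and uniformly from $\{0,1\}$. Then
$$\sigma^2=V_0+u\sum_h\xi_h,\qquad u=\eta^2d^2\operatorname{Var}(z_hw).$$
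We have $uK\le V_0$, because $\min(1,x)K\le x$.

If $z_h=0$, the data carry no information about $\xi_h$. The expected posterior variance of $\sigma^2$ is therefore $u^2(1-p)K/4$. This is a lower bound on the worst-case mean squared error of $n^2\widetilde V$. By (C1), the worst-case mean squared relative error is at least
$$\frac{u^2(1-p)K}{16V_0^2}\ge\frac{\min(1,x)^2K}{Cx^2}\ge\frac1C\min\Big(1,\frac{d^2}{\theta n}\Big).$$

**The term $1/(\theta d^{\beta-1})$.** Make each of the other groups a star with hub $h$, so that $\mathcal N_i=\{i,h\}$ for every member $i$. Give each star an independent uniform sign $\xi_h$. Consider two families of outcomes on the stars:
$$Y_i=\eta\xi_h\qquad\text{and}\qquad Y_i=\eta\xi_h(2z_h-1). \tag{C2}$$
Given $\mathbf z$, the observed outcomes have the same distribution in both families.

Let $W_h$ be the sum of the weights in a star. Then $|W_h|\le Cd$ and $\mathbb EW_h=0$, and (A1) gives $\mathbb E[(2z_h-1)W_h]=2d$. A star therefore contributes $\eta^2\mathbb EW_h^2$ to $\sigma^2$ in the first family, and $\eta^2(\mathbb EW_h^2-4d^2)$ in the second, whatever its sign. The total contribution is at most $C\eta^2nd$. This is at most $V_0$ for a suitable constant $\eta\le1/3$.

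The two values of $\sigma^2$ differ by $4\eta^2d^2L\ge\eta^2nd$, while the data have the same law. So $n^2\widetilde V$ has root mean squared error at least $\eta^2nd/2$ on some instance. By (C1), its relative error there is at least $1/(C\theta d^{\beta-1})$. Together with the previous bound, this proves (a).

**Proof of (b).** Build disjoint groups greedily. While at least $n/2$ units are unassigned, they have at least $nd/2$ incoming edges. So some unit $h$ has at least $d/2$ unassigned out-neighbors. Assign all of its unassigned out-neighbors to a group $\mathcal C_h$. When the process stops, $\sum_h|\mathcal C_h|^2\ge nd/4$.

Use the two families (C2) on these groups with $\eta=1/3$, and give all other units outcome zero. After averaging over the signs, the covariances between groups vanish. As above, the sign-averaged values of $\sigma^2$ then differ by $4\eta^2\sum_h|\mathcal C_h|^2\ge nd/9$. The sign-averaged mean of $\widetilde V$ is the same in both families. Hence its absolute bias is at least $d/(18n)$ on some instance. ∎

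## Appendix D: Proofs of Theorems 3 and 4

We use the following theorem of Heyde and Brown [15]. Let $D_1,\dots,D_n$ be martingale differences with $\sum_j\mathbb ED_j^2=\sigma^2>0$, and let $Q$ be the sum of their conditional variances. Then, for an absolute constant $C_0$,
$$\sup_x\Big|\Pr\Big(\sum_jD_j\le x\sigma\Big)-\Phi(x)\Big|\le C_0\Big(\frac{\sum_j\mathbb ED_j^4+\operatorname{Var}Q}{\sigma^4}\Big)^{1/5}.$$

**Proof of Theorem 3.** Take $D_j=(z_j-p_j)Z_j$, so that $\sum_jD_j=T-\mathbb ET$. Then $Q=\sum_jp_j(1-p_j)Z_j^2$ and $\sum_j\|Z_j\|_2^2\le C\sigma^2$. Lemmas 2 and 3 give
$$\operatorname{Var}Q\le C\Lambda k^2M^2d_{\rm in}^\beta(\sigma^2+M^2)\le Cn^4s^2 .$$
Hölder's inequality and Lemma 3 give
$$\sum_j\mathbb ED_j^4\le\sum_j\|Z_j\|_q^2\|Z_j\|_r^2\le Cn^4s^2 .$$
Therefore
$$\sup_x\big|\Pr(\hat\tau-\tau\le x\nu)-\Phi(x)\big|\le C(s/\nu^2)^{2/5}. \tag{D1}$$

Let $\delta=\varepsilon^{2/3}$. We may assume $\delta\le1/2$, since the claim is trivial otherwise. By Theorem 1 and Markov's inequality,
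$$\Pr(|\widehat V/\nu^2-1|>\delta)\le C\varepsilon^2/\delta^2=C\delta.$$
Outside this event, the half-width of the interval lies between $\zeta_\alpha\nu\sqrt{1-\delta}$ and $\zeta_\alpha\nu\sqrt{1+\delta}$. Also, $\sup_x|\Phi(x\sqrt{1\pm\delta})-\Phi(x)|\le C\delta$. With (D1), this proves the first claim.

For the second claim, Theorem 1 shows that $\widehat V+9\beta4^\beta b$ has mean at least $\nu^2$ and variance at most $Cs^2$. With $\delta=(s/\nu^2)^{2/3}$, it falls below $(1-\delta)\nu^2$ with probability at most $C\delta$. The lower bound on coverage follows from (D1) in the same way. ∎

**Proof of Theorem 4.** In (a), we have $\tau=0$ and $\Lambda=1$, and $\widehat V$ is unbiased by the last part of Theorem 1. So the proof of Theorem 3 applies with $s/\nu^2$ in place of $\varepsilon$. Under (5), $s/\nu^2=O(d/\sqrt n)$.

For (b), suppose that the test does not reject. Then either $|\hat\tau-\tau|\ge|\tau|/2$ or $\zeta_\alpha^2\widehat V_+\ge\tau^2/4$. The first event has probability at most $4\nu^2/\tau^2$. By (3) and Lemma 1, $\mathbb E\widehat V_+\le C(\nu^2+b\,d_{\rm in}^{\beta-1})$. Markov's inequality then bounds the probability of the second event by $C\zeta_\alpha^2(\nu^2+b\,d_{\rm in}^{\beta-1})/\tau^2$. ∎
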